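# A percolation threshold for cross-validation on network-linked data

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical models for network-linked data are fitted by smoothing the observations over the network, and the amount of smoothing is chosen by $K$-fold cross-validation. The available guarantees assume instead that a good amount is known. Here we ask when cross-validation finds it. Deleting a fold performs site percolation on the network, and the answer changes at the percolation threshold. On every bounded-degree network whose training subnetworks break into small components, cross-validation ignores smooth variation in the means with probability tending to one half. This happens on a path for every fixed $K$, and on the square lattice for $K=2$. Above the threshold on the periodic square lattice, which includes every $K\ge4$, we prove an oracle inequality and show that cross-validation adapts to the unknown rate of cohesion. For smooth means, we also find its exact asymptotic efficiency, in terms of the density and the diffusivity of the infinite percolation cluster.

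## 1. Introduction

Observations connected by a network tend to resemble their neighbors. Li, Qian, Levina and Zhu (2020), henceforth LQLZ, used this *network cohesion* to fit a Gaussian graphical model in which each observation has its own mean. Their GNC-lasso estimates the means by Laplacian smoothing and applies the graphical lasso to the residuals. Their theory requires a smoothing parameter that depends on the unknown cohesion rate. In practice they select it by 10-fold cross-validation.

Cross-validation does something unusual in this setting. Removing a node also removes its edges, so the smoother is tuned on one network and then used on another. A training subnetwork keeps each node with probability $q=1-1/K$, which makes it a sample of site percolation. If it has only small components, no amount of smoothing mixes distant nodes, and the validation error cannot reveal the harm that such mixing will do on the full network.

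In this paper, we ask how many folds a network needs, and what cross-validation selects when there are enough. With too few folds, the probability of selecting infinite smoothing tends to $1/2$, even when the means vary as much as the noise. The GNC-lasso then becomes the ordinary graphical lasso. With enough folds on the periodic lattice, cross-validation minimizes the risk of a modified problem, in which the edges are weaker and the noise is larger by two constants from percolation theory. It therefore attains the best rate, but not the best constant. To our knowledge, these are the first such results for this procedure, positive or negative.

Section 2 describes the procedure and related work. Section 3 states the results on the two sides of the threshold, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Cross-validation with network cohesion

### 2.1 Preliminaries

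We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The network is connected, with $n$ nodes and unnormalized Laplacian $L$. The roughness of a vector or matrix $M$ with $n$ rows is
$$\mathcal D(M)=\sum_{i\sim i'}\|M_{i\cdot}-M_{i'\cdot}\|^2 .$$
Limits are taken as $n\to\infty$ with $K\ge2$ fixed. The dimension and the model parameters may depend on $n$. "With high probability" means with probability tending to one, and $c,C$ are positive constants that may change from line to line.

### 2.2 The GNC-lasso

The data matrix is $X=M+E\in\mathbb R^{n\times p}$, where $M$ is fixed and the rows of $E$ are independent $\mathcal N(0,\Sigma)$. The GNC-lasso computes
$$\hat M(\alpha)=(I+\alpha L)^{-1}X,\qquad \hat S(\alpha)=n^{-1}(X-\hat M(\alpha))^T(X-\hat M(\alpha)),$$
and passes $\hat S(\alpha)$ to the graphical lasso. LQLZ divide $L$ by the average degree of the network; we absorb this constant into $\alpha$. At $\alpha=\infty$ each column is centered by its sample mean, which gives the ordinary graphical lasso.

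The risk is $R(\alpha)=\mathbb E\|\hat M(\alpha)-M\|_F^2=B(\alpha)+V(\alpha)$, where
$$B(\alpha)=\|\alpha L(I+\alpha L)^{-1}M\|_F^2,\qquad V(\alpha)=\operatorname{tr}\Sigma\cdot\operatorname{tr}(I+\alpha L)^{-2}.$$
The oracle risk is $R^*=\inf_\alpha R(\alpha)$.

### 2.3 Model selection

LQLZ do not spell out how a held-out node is predicted. We use the procedure of Li, Levina and Zhu (2019, Section 2.5), who introduced regression with the same penalty.

Assign the nodes independently and uniformly to folds $F_1,\dots,F_K$. For a fold $F$, let $T$ be its complement and let $L_T$ be the Laplacian of the subnetwork induced by $T$. The training fit is $S_\alpha X_T$, where $S_\alpha=(I+\alpha L_T)^{-1}$. It is extended to $F$ by minimizing $\mathcal D$, that is, by applying $H=-L_{FF}^{-1}L_{FT}$. Row $v$ of $H$ is the distribution of the first node of $T$ visited by a random walk from $v$. The selected value $\hat\alpha$ minimizes
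$$\mathrm{CV}(\alpha)=\sum_{k=1}^K\|X_{F_k}-H_kS_{k,\alpha}X_{T_k}\|_F^2$$
over the fine geometric grid
$$\mathcal G=\{e^{j/\log n}:j=0,1,\dots,\lceil 2\log^2n\rceil\}\cup\{\infty\}.$$
The final estimate $\hat M(\hat\alpha)$ uses the whole network.

### 2.4 Related work

Error bounds for Laplacian smoothing with a deterministic parameter were given by Sadhanala, Wang and Tibshirani (2016), Li, Levina and Zhu (2019), and LQLZ. Kirichenko and van Zanten (2017) obtained adaptation by a Bayesian method. Chaudhuri and Chatterjee (2023) analyzed specially designed cross-validation schemes for denoising, and Leiner and Ramdas (2024) avoid deleting nodes by adding external noise. Jayawant and Ortega (2023) observed that a split can make the reconstruction of bandlimited graph signals ill-conditioned. Lyu et al. (2024) showed that cross-validation is inconsistent for structure learning when it selects the *lasso* penalty, which is a separate issue.

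Two of our findings have classical relatives. An estimator often sits on the boundary with probability $1/2$ when the true parameter does (Chernoff, 1954). Here this happens although the means are far from constant. Cross-validation with fixed $K$ can also lose a constant factor because it trains on fewer observations (Arlot, 2008). Here there is a second loss, caused by the deleted edges.

The proof above the threshold uses ideas from stochastic homogenization. Bounding fluctuations by sensitivity to local changes, and then absorbing a gradient term, follows Gloria and Otto (2011). Fourier analysis of an averaged resolvent appears in Conlon and Naddaf (2000). Dario (2021) proved corrector bounds for *bond* percolation with sharper logarithmic factors than we need. We give a direct planar proof of the estimate required for site percolation.

## 3. Theoretical properties

### 3.1 Percolation on the observation network

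We first formalize what it means for the training subnetwork to break apart.

**Assumption 1 (Subcritical training).** The degrees are bounded by a constant. For every node and every $s\ge1$, the probability that it lies in a component of $T$ with at least $s$ nodes is at most $Ce^{-s^c}$.

A path satisfies Assumption 1 for every fixed $K$.

For the square lattice, let $q_c$ be the site percolation threshold of $\mathbb Z^2$, and call retained sites *open*. We use three published facts.

* **(P1)** At any density below $q_c$, the size of the open cluster of the origin has an exponential tail (Kesten, 1982, Theorem 5.1; Russo, 1981).
* **(P2)** If $q>q_c$, then with probability at least $1-Ce^{-cr}$, a rectangle of $r\times(4r+1)$ sites is crossed the long way by at least $c_1r$ disjoint open paths, for a constant $c_1>0$ (Kesten, 1982, Theorem 11.1).
* **(P3)** If $q>q_c$, the origin lies in the infinite cluster with probability $\theta\in(0,q]$. Given this event, the walk from the origin that jumps to each open neighbor at rate one converges, under diffusive scaling, to Brownian motion with covariance $2\kappa I$ for a constant $\kappa>0$. This is Theorem 1.1 of Procaccia, Rosenthal and Sapozhnikov (2016), with their lazy walk run at rate four.

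The full lattice has $\theta=\kappa=1$. By (P1), the $N\times N$ lattice satisfies Assumption 1 when $q<q_c$, with either free or periodic boundary. In the periodic case, apply (P1) at size $\min(s,N/3)$.

It is known that $0.556\le q_c<0.68$ (van den Berg and Ermakov, 1996; Wierman, 1995). Thus $K=2$ is below the threshold and every $K\ge4$ is above it. The numerical value $q_c\approx0.593$ puts $K=3$ above it too, although these two bounds do not prove that.

### 3.2 Cross-validation below the threshold

**Theorem 1.** *Suppose Assumption 1 holds.*

1. *If $\mathcal D(M)=o(\sqrt n\,\|\Sigma\|_F)$, then $\liminf\mathbb P(\hat\alpha=\infty)\ge1/2$. If also $p\le n^2$, then $\mathbb P(\hat\alpha=\infty)\to1/2$.*
2. *For every $\epsilon>0$ there is $c_\epsilon>0$ such that, for any $M$,*
$$\liminf\mathbb P\Big(\hat\alpha\ge c_\epsilon\,\frac{n\operatorname{tr}\Sigma}{\mathcal D(M)}\Big)\ge\frac12-\epsilon .$$
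*If $\mathcal D(M)\ge n^{1/2+c}\|\Sigma\|_F$, the right side can be replaced by $1-\epsilon$.*

The condition in part 1 asks the means to be smooth, not small. For example, take a path, $K=10$, $\Sigma=I$, $p\le n^2$, and $M_{ij}=\cos(\pi(i-\frac12)/n)$. Oracle smoothing is consistent. Yet about half the time, cross-validation returns the ordinary sample covariance matrix, which converges entrywise to $I+\frac12\mathbf 1\mathbf 1^T$. The conditional dependence graph of this limit is complete, while the true graph is empty.

### 3.3 Cross-validation above the threshold

From now on the network is the periodic lattice $(\mathbb Z/N\mathbb Z)^2$, with $n=N^2$. For $q>q_c$, define
$$\tilde R(\alpha)=B(\kappa\alpha)+\theta^{-1}V(\kappa\alpha).$$
This would be the risk if every edge had weight $\kappa$ and the noise covariance were $\Sigma/\theta$.

**Theorem 2.** *Suppose $q>q_c$ and $\mathcal D(M)\le n^{1-c_0}\operatorname{tr}\Sigma$ for some $c_0\in(0,1]$. Let $\rho_n=(\log n)^C(\mathcal D(M)+\operatorname{tr}\Sigma)$, with $C$ sufficiently large. With high probability,*
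$$\tilde R(\hat\alpha)\le(1+o(1))\inf_\alpha\tilde R(\alpha)+\rho_n. \tag{1}$$
*Moreover, with high probability,*
$$\|\hat M(\hat\alpha)-M\|_F^2\le\frac{1+o(1)}{\theta\kappa^2}R^*+\rho_n,\qquad
\|\hat M(\kappa\hat\alpha)-M\|_F^2\le\frac{1+o(1)}{\theta}R^*+\rho_n. \tag{2}$$

There is no restriction on $p$ or on the conditioning of $\Sigma$.

Comparing the quadratic forms of $L_T$ and $L$ would not prove this result, because the bias involves squares of operators. We show instead that the two Laplacians have nearly the same smooth eigenvectors. For $\xi\in(2\pi/N)\mathbb Z^2\cap(-\pi,\pi]^2$, the vector $e_\xi(x)=e^{i\xi\cdot x}$ is an eigenvector of $L$, with eigenvalue
$$\lambda(\xi)=4-2\cos\xi_1-2\cos\xi_2\asymp|\xi|^2.$$

**Proposition 1.** *Suppose $q>q_c$, and let $\mathcal C$ be the largest component of $T$. Then $\kappa\le1$, and there are deterministic numbers $a(\xi)=(\kappa+o(1))\lambda(\xi)$, uniformly in $\xi$, such that with high probability*
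$$\Big|S_\alpha e_\xi(x)-\frac{e_\xi(x)}{1+\alpha a(\xi)}\Big|\le(\log n)^C|\xi|
\quad\text{for all }\xi,\ \alpha\in[0,\infty],\ x\in\mathcal C. \tag{3}$$

### 3.4 Consequences for the GNC-lasso

First, consider the cohesion assumption of LQLZ with rate $\delta$. It implies that, in an orthonormal eigenbasis of $L$ with eigenvalues $\lambda_i$, the coefficients $\beta_i$ of each column of $M$ satisfy
$$\lambda_i|\beta_i|\le Cn^{-(1+\delta)/3}. \tag{4}$$

**Corollary 1 (Adaptation to the cohesion rate).** *Suppose $q>q_c$, $\Sigma_{jj}=1$ for all $j$, and (4) holds for some $0<\delta<2$. With high probability,*
$$\frac{\|\hat M(\hat\alpha)-M\|_F^2}{np}\le Cn^{-(1+\delta)/3}.$$

The bound of LQLZ requires knowing $\delta$. On this network, whose effective dimension is of order $n^{2/3}$, their bound is no smaller than order $n^{-1/3}$ in this range. Corollary 1 is sharper for every such $\delta$. Its rate is also minimax when $\Sigma=I$, since the class allows $n^{(2-\delta)/3}$ coefficients of each column to vary freely over a fixed interval.

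Next, consider means like those in the simulations of LQLZ. Call $M$ *low-frequency* if each column is a constant plus a combination of a fixed number of the lowest nonconstant eigenvectors, and this combination has squared norm between $cn$ and $Cn$.

**Corollary 2 (The threshold and the exact efficiency).** *Suppose $M$ is low-frequency, $\Sigma_{jj}=1$ for all $j$, and $\log p\le n$. Then $R^*\asymp n^{1/3}p$, attained at $\alpha^*\asymp n^{2/3}$.*

1. *If $q<q_c$, then for every $\epsilon>0$, with probability at least $1/2-\epsilon-o(1)$,*
$$\|\hat M(\hat\alpha)-M\|_F^2\ge c_\epsilon np\quad\text{and}\quad\|\hat S(\hat\alpha)-\Sigma\|_\infty\ge c_\epsilon .$$
2. *If $q>q_c$, put $\chi=\kappa^{-1}\theta^{-1/3}>1$. Then, in probability,*
$$\frac{\hat\alpha}{\alpha^*}\to\chi,\qquad\frac{\|\hat M(\hat\alpha)-M\|_F^2}{R^*}\to\frac{\chi^2+2/\chi}{3}>1 .$$
*Also, $\|\hat S(\hat\alpha)-\Sigma\|_\infty\le C\sqrt{\log(np)/n}$ with high probability.*

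For $p\ge n^c$, the last bound is the rate for i.i.d. data. An entrywise bound of this kind is the only probabilistic input to the graph recovery argument of LQLZ.

**Remark 1.** The product $\theta\kappa$ is the conductivity of the diluted lattice. For $K=10$, the approximation of Watson and Leath (1974) gives $\theta\kappa\approx0.70$, and $\theta\approx0.90$. These nonrigorous values give $\chi\approx1.33$ and an excess loss of about 9%.

## 4. Discussion

We have shown that the number of folds can decide whether cross-validation on a network is consistent. Connectivity of the observed network is not enough, and it is worth checking whether the training subnetworks retain a large component. Generalized cross-validation, which LQLZ reserve for large problems, deletes no nodes. For a single variable it is asymptotically efficient under the spectral condition of Li (1986).

Theorem 1 applies to general bounded-degree networks, whereas Theorem 2 uses planarity and translation invariance. We have not proved Theorem 2 for a free boundary or for general supercritical networks, and we have not treated exactly balanced folds. The critical case is also open. It arises naturally, since two-fold cross-validation on the triangular lattice is exactly critical site percolation.

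## Appendix A. Proofs

Throughout, $\Lambda$ denotes a fixed power of $\log n$, which may increase from line to line. A *cluster* is a component of $T$ or of $F$. Let $P=S_\infty$ be the projection that averages over each cluster of $T$, and let $\delta_x$ be the indicator of node $x$. Operators on $\mathbb R^T$ act on $\mathbb R^n$ by first restricting to $T$. Put
$$Zf=f_F-HPf.$$

We use three elementary facts.

* A connected graph with $s\ge2$ nodes has spectral gap at least $s^{-2}$.
* If degrees are bounded and clusters of $F$ have size at most $\Lambda$, then $\|H\|\le\Lambda$. Indeed, $H$ is nonnegative, with row sums one and column sums at most $\Lambda$.
* A Gaussian vector $G$ satisfies $\operatorname{Var}\|G\|^2\le4\|\operatorname{Cov}G\|\,\mathbb E\|G\|^2$.

By the last fact and Chebyshev's inequality, any $O(\log^2n)$ Gaussian vectors simultaneously satisfy, with high probability,
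$$\|G\|^2=(1+o(1))\,\mathbb E\|G\|^2+O(\Lambda\|\operatorname{Cov}G\|). \tag{5}$$
In particular, on $\mathcal G$ or any fixed multiple of it,
$$\|\hat M(\alpha)-M\|_F^2=(1+o(1))R(\alpha)+O(\Lambda\|\Sigma\|). \tag{6}$$

### A.1 Proof of Theorem 1

Write $t=1/\alpha\in[0,1]$ and $Y(t)=H(tI+L_T)^{-1}(I-P)$, with $Y(0)=HL_T^+$. Then $HS_\alpha=HP+tY(t)$, so
$$\mathrm{CV}(1/t)-\mathrm{CV}(\infty)=t^2A_2(t)-2tA_1(t), \tag{7}$$
where
$$A_1(t)=\sum_k\langle Z_kX,Y_k(t)X\rangle,\qquad A_2(t)=\sum_k\|Y_k(t)X\|_F^2.$$
Define
$$J=\sum_k\Big(\|Z_kM\|_F^2+\sup_t\|Y_k(t)M\|_F^2\Big),\qquad
W=\frac12\sum_k\big(Z_k^TY_k(0)+Y_k(0)^TZ_k\big).$$

**Lemma 1.** *Under Assumption 1, $\mathbb EJ\le C\mathcal D(M)$. With high probability, $\|W\|_F^2\ge cn$ and $\inf_t\|Y_1(t)\|_F^2\ge cn$.*

*Proof.* Fix a fold. For $v\in F$, let $U(v)$ be the union of its cluster and all adjacent clusters. Let $\mathcal D_v$ be the roughness of $M$ over the edges inside this connected set.

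Row $v$ of $ZM$ is the difference between $M_{v\cdot}$ and an average of rows in $U(v)$, so its squared norm is at most $|U(v)|\mathcal D_v$. By the spectral gap bound, row $v$ of $Y(t)M$ has squared norm at most $|U(v)|^6\mathcal D_v$.

For a node $x$, let $U_0$ be its cluster, and let $U_{j+1}$ be the union of $U_j$ and all adjacent clusters. If $x\in U(v)$, then $U(v)\subset U_2$. Each edge at $x$ is therefore charged at most $2|U_2|^7$ times its roughness, and it suffices to show $\mathbb E|U_2|^7\le C$.

The event $U_j=U$ depends only on the states of $U$ and its neighbors. Every other node of $U_{j+1}$ lies in one of at most $C|U|$ clusters of the remaining network, grown from specified nodes. States in the remaining network are still independent. These clusters have bounded seventh moments by Assumption 1, which also covers clusters of $F$ because $1/K\le q$. Minkowski's inequality gives $\mathbb E|U_{j+1}|^7\le C\,\mathbb E|U_j|^7$, proving the first claim.

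For the other claims, call $v$ *marked* if $v\in F_1$ and every other node within distance three is in $F_2$. Bounded degree and independence give, with high probability, at least $cn$ marked nodes with disjoint balls of radius three.

For such a node, choose $v\sim y\sim z$ with $z$ at distance two from $v$. Set
$$f=\delta_v-\delta_y,\qquad f'=L_{T_1}(\delta_y-\delta_z).$$
Both vectors have bounded norm and zero sum, and are supported in the ball. With $d_v$ the degree of $v$:

* For $k\ge3$, the ball lies in one cluster of $T_k$, so $Z_kf=Z_kf'=0$.
* For $k=2$, the only training node in the ball is the isolated node $v$, so $Y_2(0)f=Y_2(0)f'=0$.
* For $k=1$, we have $Z_1f'=0$, $Y_1(0)f'=\delta_v/d_v$, and $(Z_1f)(v)\ge1$.

Hence $f^TWf'\ge1/(2d_v)$, and each ball contributes at least a constant to $\|W\|_F^2$. Finally,
$$Y_1(t)(tI+L_{T_1})(\delta_y-\delta_z)=\delta_v/d_v,$$
so row $v$ of $Y_1(t)$ has norm at least $c$. ∎

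*Proof of Theorem 1.* With high probability, the lower bounds of Lemma 1 hold and all clusters have size at most $\Lambda$. Condition on such folds. Then
$$\|Z_k\|+\|Y_k(t)\|\le\Lambda,\qquad\|Y_k(t)-Y_k(0)\|\le\Lambda t.$$
Also $Y_k(t)Z_k^T=0$, because $Y_k(t)$ annihilates both the range of $P_k$ and the vectors supported on $F_k$. Thus the part of $A_1(t)$ that is quadratic in $E$ has mean zero for every $t$.

At $t=0$ this part is $\zeta=\operatorname{tr}(E^TWE)$. It is a weighted sum of independent centered chi-squared variables. Its variance is $2\|W\|_F^2\|\Sigma\|_F^2$, and its largest absolute weight is $\|W\|\|\Sigma\|$. Since $\|W\|\le\Lambda$ and $\|W\|_F^2\ge cn$, Lyapunov's theorem shows that standardized $\zeta$ is asymptotically normal. For any $\epsilon_n\downarrow0$, each of the events
$$\zeta\le-\epsilon_n\sqrt n\,\|\Sigma\|_F,\qquad\zeta\ge\epsilon_n\sqrt n\,\|\Sigma\|_F \tag{8}$$
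therefore has probability tending to $1/2$.

At general $t$, the quadratic part differs from $\zeta$ by a centered variable of variance at most $\Lambda t^2n\|\Sigma\|_F^2$. The part linear in $E$ has variance at most $\Lambda\|\Sigma\|J$. The remaining part is at most $J/2$ in absolute value. Chebyshev's inequality and (5) give, with high probability at all grid points,
$$|A_1(t)-\zeta|\le J+\Lambda\|\Sigma\|+\Lambda t\sqrt n\,\|\Sigma\|_F,\qquad A_2(t)\ge cn\operatorname{tr}\Sigma. \tag{9}$$

If $\hat t=1/\hat\alpha$ is positive, (7) implies $\hat tA_2(\hat t)\le2A_1(\hat t)$. Since $\Lambda\sqrt n\|\Sigma\|_F=o(n\operatorname{tr}\Sigma)$, we obtain
$$\frac1{\hat\alpha}\le\frac{C\,(\zeta+J+\Lambda\|\Sigma\|)_+}{n\operatorname{tr}\Sigma}. \tag{10}$$

By Lemma 1, $J\le C\mathcal D(M)/\epsilon$ with probability at least $1-\epsilon$. Combining this with (10) and the first event in (8), for $\epsilon_n=n^{-1/4}$, proves the first claim of part 2. The second follows because $|\zeta|\le\Lambda\sqrt n\|\Sigma\|_F$ with high probability.

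For part 1, let $\epsilon_n\ge n^{-1/4}$ decrease so slowly that $J=o_{\mathbb P}(\epsilon_n\sqrt n\|\Sigma\|_F)$. Up to events of vanishing probability, the first event in (8) then forces $\hat\alpha=\infty$, by (10).

If $p\le n^2$, then $\operatorname{tr}\Sigma\le n\|\Sigma\|_F$. At the smallest positive grid value $t\le n^{-2}$, we then have $tA_2(t)\le\Lambda\|\Sigma\|_F+J$ with high probability. On the second event in (8), the bound (9) makes (7) negative at this $t$, so $\hat\alpha<\infty$. ∎

### A.2 Geometry of the training subnetwork

In Sections A.2–A.4 the network is the periodic lattice and $q>q_c$. Let $Q_r(x)$ be the box of radius $r$ around $x$, and put $\ell=\lceil\log^3n\rceil$. Call $T$ *good* if:

* every cluster of $F$ has at most $\ell$ sites; and
* for $\ell\le r\le N/10$, every $r\times(4r+1)$ rectangle, in either orientation, has $c_1r$ disjoint open long crossings.

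Since $1/K\le1/2<q_c$, facts (P1) and (P2) show that $T$ is good with probability at least $1-e^{-c\ell}$. Adding a site to a good set keeps it good.

Suppose $T$ is good. Each annulus $Q_{2r}(x)\setminus Q_r(x)$ is a union of four such rectangles. Taking one crossing from each gives an open circuit around $Q_r(x)$. There are thus $c_1r$ such circuits, with each site used at most twice.

Crossings of transverse rectangles intersect, so all the crossings with $r=\ell$ belong to one cluster $\mathcal C$. Using these crossings and circuits, we see that:

* $\mathcal C$ meets every box $Q_{2\ell}(x)$;
* an open site $x$ lies in $\mathcal C$ exactly when its cluster leaves $Q_{2\ell}(x)$;
* two sites of $\mathcal C$ at distance $j$ are joined by an open path within distance $C(j+\ell)$ of them.

Let $\pi(x)$ be the site of $\mathcal C$ nearest to $x$, with ties broken in a translation-invariant way. For $f$ on $\mathcal C$, put $\bar f=f\circ\pi$. Applying Cauchy–Schwarz along the paths above gives
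$$\|\bar f\|^2\le\Lambda\|f\|^2,\qquad\mathcal D(\bar f)\le\Lambda\mathcal D_T(f), \tag{11}$$
where $\mathcal D_T$ is the roughness over the edges of $T$.

**Lemma 2.** *Let $T$ be good, $x\in\mathcal C$, $0<\alpha\le n$, and $g_x=S_\alpha\delta_x$. Then*
$$\|g_x\|^2+\alpha\mathcal D_T(g_x)\le\Lambda/\alpha.$$

*Proof.* The left side equals $g_x(x)$. Since $n^{-1}\sum_\xi(\lambda(\xi)+1/\alpha)^{-1}\le C\log n$, Fourier inversion and Cauchy–Schwarz give
$$\|f\|_\infty^2\le C\log n\,\big(\mathcal D(f)+\|f\|^2/\alpha\big).$$
Take $f=\bar g_x$ and use (11) to get $g_x(x)^2\le\Lambda g_x(x)/\alpha$. ∎

The next lemma uses the hole-filling argument of Widman (1971). We write $\operatorname{osc}$ for the diameter of the range of a function.

**Lemma 3.** *There is a constant $\beta>0$ such that, for good $T$, $8\ell\le r\le N/10$, any function $u$ on $\mathcal C$, and adjacent $x,x'\in\mathcal C$,*
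$$|u(x)-u(x')|\le C(\ell/r)^\beta\operatorname*{osc}_{\mathcal C\cap Q_r(x)}u+Cr^4\|L_Tu\|_\infty.$$

*Proof.* We may assume $u$ is real. Center all boxes at $x$, and let $U$ be the component of $x$ in $\mathcal C\cap Q_r$. It reaches the boundary of $Q_r$. Let $u_0$ be harmonic on $U\cap Q_{r-1}$ and equal to $u$ on the rest of $U$. The Dirichlet Green function is bounded by an effective resistance, hence by $|U|$. Therefore
$$\|u-u_0\|_\infty\le|U|^2\|L_Tu\|_\infty.$$

Let $\mathcal D_j$ and $\omega_j$ be the roughness and oscillation of $u_0$ on $U\cap Q_j$. For $2j\le r$, choose a $1/j$-Lipschitz function $\varphi$ equal to one on $Q_j$ and zero outside $Q_{2j-1}$. With $f=u_0-u_0(x)$, harmonicity gives
$$\mathcal D_j\le\mathcal D_T(\varphi f)=\sum_{y\sim y'\text{ in }U}(\varphi(y)-\varphi(y'))^2f(y)f(y')\le C\omega_{2j}^2. \tag{12}$$

If $j\ge\ell$ and $4j<r$, the $2c_1j$ circuits in $Q_{4j}\setminus Q_{2j}$ all lie in $U$. By the maximum principle, $u_0$ has oscillation at least $\omega_{2j}$ on each. A circuit of length $s$ thus carries roughness at least $\omega_{2j}^2/s$. The lengths sum to at most $Cj^2$, so their reciprocals sum to at least $c$. Consequently,
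$$\mathcal D_{4j}-\mathcal D_j\ge c\,\omega_{2j}^2\ge c'\mathcal D_j.$$
Iterating and applying (12) once more yields $\mathcal D_\ell\le C(\ell/r)^{2\beta}\omega_r^2$. Since $\omega_r\le\operatorname{osc}_Uu$, the lemma follows. ∎

### A.3 Proof of Proposition 1

Write $\|\cdot\|_s$ for the $L^s$ norm of a random variable. We need a moment inequality that involves only the addition of sites.

**Lemma 4.** *For any function $\phi(T)$ and $s\ge2$,*
$$\|\phi-\mathbb E\phi\|_s\le Cs^2\Big\|\Big(\sum_{z\notin T}|\phi(T\cup\{z\})-\phi(T)|^2\Big)^{1/2}\Big\|_s.$$

*Proof.* Reveal the sites in order, with filtration $\mathcal F_z$. Put $\Delta_z=(\phi(T\cup\{z\})-\phi(T))/(1-q)$. The martingale differences of $\phi$ are $(1_{z\in T}-q)\,\mathbb E[\Delta_z\mid\mathcal F_{z-1}]$, and their squared moduli are at most $\mathbb E[|\Delta_z|^2\mid\mathcal F_{z-1}]$.

Now use two inequalities from Burkholder (1973). The $L^s$ norm of a martingale is at most $Cs^{3/2}$ times that of its square function. For nonnegative variables $\Xi_z$, we have $\|\sum_z\mathbb E[\Xi_z\mid\mathcal F_{z-1}]\|_{s/2}\le Cs\|\sum_z\Xi_z\|_{s/2}$, which is the dual of Doob's inequality. ∎

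*Proof of Proposition 1.* Fix $0<|\xi|\le1$, write $\lambda=\lambda(\xi)$, and note that $\lambda\ge16/n$. Let $u=S_{1/\lambda}e_\xi$. Since $S_{1/\lambda}$ is a stochastic matrix,
$$|u|\le1,\qquad L_Tu=\lambda(e_\xi-u),\qquad|L_Tu|\le2\lambda. \tag{13}$$

For good $T$, let $\phi_x=u(\pi(x))$, and let $\Gamma$ be the largest absolute difference of $u$ across an edge of $\mathcal C$. Set both to zero otherwise. Translation invariance gives $\mathbb E\phi_x=me_\xi(x)$ for a deterministic $m$ with $|m|\le1$. Put
$$\Phi=\max_x|\phi_x-me_\xi(x)|,\qquad\Gamma_*=\max_z\Gamma(T\cup\{z\}),\qquad s=\log n.$$

*Step 1: Adding one site.* Let $T$ be good and $z\notin T$. Use primes for objects associated with $T'=T\cup\{z\}$. If $z$ has no neighbor in $\mathcal C$, then $\phi_x$ does not change.

Otherwise, let $\mathcal N_z$ be its set of neighbors in $\mathcal C$, and put $j_y=u'(y)-u'(z)$ for $y\in\mathcal N_z$. Subtracting the equations for $u$ and $u'$ on $\mathcal C$ gives
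$$u(\pi(x))-u'(\pi(x))=\lambda^{-1}\sum_{y\in\mathcal N_z}j_y\,g(y),\qquad g=S_{1/\lambda}\delta_{\pi(x)}.$$
The function $g$ is computed on $T$ and does not depend on $z$.

We have $|j_y|\le\Gamma_*$. The set $\mathcal C'\setminus\mathcal C$ has at most $\Lambda$ sites and is attached to $\mathcal C$ only through $z$. Summing $L_{T'}u'$ over this set and using (13) gives $|\sum_yj_y|\le\Lambda\lambda$. The displayed difference is therefore at most
$$4\Gamma_*\lambda^{-1}\operatorname*{osc}_{\mathcal N_z}g+\Lambda\max_{\mathcal N_z}g$$
in absolute value. By (11) and Lemma 2, the sum of its squares over $z$ is at most
$$\Lambda\big(\Gamma_*^2\lambda^{-2}\mathcal D_T(g)+\|g\|^2\big)\le\Lambda(\Gamma_*^2+\lambda).$$

The site $\pi(x)$ changes for at most $\Lambda$ choices of $z$. For each of them, $|u'(\pi'(x))-u'(\pi(x))|\le\Lambda\Gamma_*$. Hence, for good $T$,
$$\sum_{z\notin T}|\phi_x(T\cup\{z\})-\phi_x(T)|^2\le\Lambda(\Gamma_*^2+|\xi|^2). \tag{14}$$

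*Step 2: Concentration.* Sets $T$ that are not good contribute at most $2\sqrt n\,e^{-c\ell/s}\le|\xi|$ to the norm on the right side of Lemma 4. Also
$$\|\Gamma_*\|_s\le(n/q)^{1/s}\|\Gamma\|_s\le C\|\Gamma\|_s.$$
Taking a maximum over $x$ costs a factor $n^{1/s}=e$. Lemma 4 and (14) thus give
$$\|\Phi\|_s\le\Lambda_1(\|\Gamma\|_s+|\xi|)$$
for a fixed power $\Lambda_1$ of $\log n$.

In the other direction, the oscillation of $u$ on $\mathcal C\cap Q_r(x)$ is at most $2\Phi+Cr|\xi|$. Lemma 3 and (13) give
$$\Gamma\le C(\ell/r)^\beta\Phi+Cr^4|\xi|.$$
Take $r$ to be a power of $\log n$ so large that $C\Lambda_1(\ell/r)^\beta\le1/2$. Combining the two inequalities yields $\|\Phi\|_s\le\Lambda|\xi|$.

Markov's inequality gives $\mathbb P(\Phi>e^2\|\Phi\|_s)\le n^{-2}$. Thus, with high probability and simultaneously for all these $\xi$,
$$|u-me_\xi|\le\Lambda|\xi|\quad\text{on }\mathcal C. \tag{15}$$

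*Step 3: Approximate eigenvectors.* The restriction of $e_\xi$ to $\mathcal C$ has roughness at most $|\mathcal C|\lambda$. Jensen's inequality for its spectral measure gives
$$\frac12\le\frac1{|\mathcal C|}\sum_{x\in\mathcal C}e_{-\xi}(x)u(x)\le1.$$
By (15), $m$ is within $\Lambda|\xi|$ of $[1/2,1]$. We may replace it by the nearest point of that interval.

Set $a=\lambda(1/m-1)\in[0,\lambda]$ and $\psi=u/m$. By (13) and (15), on $\mathcal C$,
$$|\psi-e_\xi|\le\Lambda_2|\xi|,\qquad|L_T\psi-a\psi|\le\Lambda_2\lambda|\xi|, \tag{16}$$
where $\Lambda_2$ is a fixed power of $\log n$.

*Step 4: The eigenvalue.* Take any sequence of frequencies with $0<|\xi|\le1/(\Lambda_2\log n)$. Fix $\tau>0$ and let $t=\tau/\lambda\to\infty$. The matrices $e^{-tL_T}$ are stochastic, so integrating (16) in time gives
$$e^{-tL_T}e_\xi=e^{-\tau a/\lambda}e_\xi+o(1)\quad\text{on }\mathcal C.$$
At the origin, the left side is the characteristic function of the walk on $T$ at time $t$.

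Couple $T$ with percolation on $\mathbb Z^2$ so that they agree on $Q_{N/3}(0)$. Condition on the origin being in the infinite cluster. It then lies in $\mathcal C$ with high probability. Since $N/4\ge\sqrt{t/\tau}$, fact (P3) shows that the walk leaves $Q_{N/4}(0)$ by time $t$ with probability at most $C\tau^2+o(1)$. It also shows that the characteristic function of the walk on $\mathbb Z^2$ tends to $e^{-\kappa\tau}$.

Every limit point $b$ of $a/\lambda$ therefore satisfies $|e^{-b\tau}-e^{-\kappa\tau}|\le C\tau^2$ for all $\tau>0$. Letting $\tau\to0$ gives $b=\kappa$. Hence $\kappa\le1$, and $a/\lambda\to\kappa$ uniformly over these frequencies.

Finally, for every $\alpha$,
$$S_\alpha\psi=\frac{\psi}{1+\alpha a}-\frac{\alpha}{1+\alpha a}S_\alpha(L_T\psi-a\psi).$$
Since $\alpha/(1+\alpha a)\le C/\lambda$, the bounds (16) imply (3). For larger frequencies, define $a(\xi)=\kappa\lambda(\xi)$. Then (3) holds because its left side is at most two. The case $\xi=0$ is exact, and $\alpha=\infty$ is understood as a limit. ∎

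### A.4 Proof of Theorem 2

Let $h=H1_{\mathcal C}$ on $F$, and set $h=0$ on $T$. For good $T$, the values $1_{\mathcal C}(x)$ and $h(x)^2$ agree with translates of bounded functions of the states in $Q_{4\ell}(x)$.

The mean of the first local function tends to $\theta$. Call the mean of the second $\eta=\eta_n$. It is bounded below, because closing a site of the infinite cluster leaves a neighbor in an infinite cluster, and then $h\ge1/4$ at that site.

Let $\mathrm{Av}$ denote averaging over boxes of radius $\ell^2$. Split each box into $O(\ell^2)$ classes on which the local functions are independent, and apply Hoeffding's inequality. With high probability, uniformly over sites,
$$\mathrm{Av}\,1_{\mathcal C}=\theta+o(1),\qquad\mathrm{Av}(h^2)=\eta+o(1). \tag{17}$$
Let $\Omega$ be the event that $T$ is good and both (3) and (17) hold. It is translation invariant, and its probability tends to one.

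For $z\in Q_{\ell^2}(0)$ we have $\|f-f(\cdot+z)\|\le\Lambda\mathcal D(f)^{1/2}$. Replace $f$ by these translates, average over $z$, and use (17). On $\Omega$ this gives, for every $f$,
$$\begin{aligned}
\|hf\|&=(1+o(1))\sqrt\eta\,\|f\|+O(\Lambda\mathcal D(f)^{1/2}),\\
\|1_{\mathcal C}f\|&=(1+o(1))\sqrt\theta\,\|f\|+O(\Lambda\mathcal D(f)^{1/2}),\\
\|\mathrm{Av}(1_{\mathcal C}f)-\theta f\|&\le o(1)\|f\|+\Lambda\mathcal D(f)^{1/2}.
\end{aligned} \tag{18}$$

**Lemma 5 (Validation bias).** *With high probability, uniformly over $\alpha\in\mathcal G$,*
$$\|M_F-HS_\alpha M\|_F^2=(1+o(1))\,\eta B(\kappa\alpha)+O(\Lambda\mathcal D(M)).$$

*Proof.* Let $\tilde S_\alpha$ multiply $e_\xi$ by $(1+\alpha a(\xi))^{-1}$. Define a random linear map by
$$\mathcal Rf=1_\Omega1_F\big[f-HS_\alpha f-h\,(f-\tilde S_\alpha f)\big].$$
Row $v$ of $H$ is supported within distance $\ell$ of $v$ and puts mass $h(v)$ on $\mathcal C$. On $\mathcal C$ we can use (3). On the other open clusters, which are small, $|S_\alpha e_\xi-e_\xi|\le\Lambda|\xi|$. Thus $\|\mathcal Re_\xi\|_\infty\le\Lambda|\xi|$.

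Translation invariance gives $\mathbb E\langle\mathcal Re_\xi,\mathcal Re_{\xi'}\rangle=0$ for $\xi\ne\xi'$. Expanding each column of $M$ in the Fourier basis therefore yields $\mathbb E\|\mathcal RM\|_F^2\le\Lambda\mathcal D(M)$. By Markov's inequality, $\|\mathcal RM\|_F^2\le\Lambda\mathcal D(M)$ on the whole grid, with high probability.

Apply the first line of (18) to the columns of $(I-\tilde S_\alpha)M$. This matrix has roughness at most $\mathcal D(M)$ and squared Frobenius norm $(1+o(1))B(\kappa\alpha)$. Squaring the resulting estimate, and using $2xy\le x^2/\log n+y^2\log n$, completes the proof. ∎

**Lemma 6 (Validation variance).** *Let $\alpha_0$ be a sufficiently large power of $\log n$. On $\Omega$, uniformly over $\alpha\ge\alpha_0$,*
$$\|H(S_\alpha-P)\|_F^2=(1+o(1))\,\frac\eta\theta\operatorname{tr}(I+\kappa\alpha L)^{-2}+O(1).$$

*Proof.* First let $\alpha\le n$, and put $\nu=n^{-1}\operatorname{tr}(I+\kappa\alpha L)^{-2}\asymp1/\alpha$. For $v\in F$, the part of row $v$ of $HS_\alpha$ supported on $\mathcal C$ is
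$$w=\sum_{x\in\mathcal C}H_{vx}\,g_x.$$
Lemma 2 and (11) give $\mathcal D(\bar w)\le\Lambda/\alpha^2$. By (3),
$$\sum_yw(y)e_\xi(y)=\frac{h(v)e_\xi(v)}{1+\alpha a(\xi)}+O(\Lambda|\xi|).$$

Let $\Pi$ project onto the frequencies with $|\xi|\le\alpha^{-1/3}$. There are at most $Cnr^2$ nonzero frequencies of norm at most $r$, so
$$\frac1n\sum_{|\xi|\le\alpha^{-1/3}}|\xi|^2+\frac1n\sum_{|\xi|>\alpha^{-1/3}}(1+\alpha a(\xi))^{-2}\le C\alpha^{-4/3}.$$
Parseval's identity now gives
$$\|\Pi w\|=(1+o(1))h(v)\sqrt\nu+O(\Lambda\alpha^{-2/3}).$$

The roughness bound implies $\|(I-\Pi)\bar w\|\le\Lambda\alpha^{-2/3}$. The Fourier multiplier of $\mathrm{Av}$ is $1+o(1)$ on the range of $\Pi$. Since $w=1_{\mathcal C}\bar w$, the last two lines of (18) yield
$$\|\Pi w\|=(1+o(1))\theta\|\bar w\|+O(\Lambda\alpha^{-2/3}),\qquad
\|w\|=(1+o(1))\sqrt\theta\,\|\bar w\|+O(\Lambda/\alpha).$$
For $\alpha_0$ large enough, these estimates give $\|w\|^2=h(v)^2\nu/\theta+o(\nu)$. Sum over $v$, using $\sum_vh(v)^2=(\eta+o(1))n$.

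Subtracting $P$ on $\mathcal C$ projects each $w$ off the constants, which changes the sum by at most $n/|\mathcal C|=O(1)$. On the small clusters $\|S_\alpha-P\|\le\Lambda/\alpha$, so they contribute at most $n\Lambda/\alpha^2=o(n\nu)$.

This proves the claim for $\alpha\le n$. For larger $\alpha$, the left side and the trace are both $O(1)$, since both are nonincreasing in $\alpha$. ∎

*Proof of Theorem 2.* Condition on the folds. The validation residual for one fold is $ZE+G_\alpha$, where
$$G_\alpha=M_F-HS_\alpha M-H(S_\alpha-P)E.$$
The matrix $ZE$ does not depend on $\alpha$. It is independent of $G_\alpha$, because it involves only $E_F$ and $PE_T$, while $G_\alpha$ involves only $(I-P)E_T$. Both have covariance of norm at most $\Lambda\|\Sigma\|$. Put
$$R_T(\alpha)=\mathbb E\big[\|G_\alpha\|_F^2\mid T\big]=\|M_F-HS_\alpha M\|_F^2+\operatorname{tr}\Sigma\,\|H(S_\alpha-P)\|_F^2.$$

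The cross term $\langle ZE,G_\alpha\rangle$ is centered, with variance at most $\Lambda\|\Sigma\|R_T(\alpha)$. By Chebyshev's inequality and (5), with high probability on the whole grid,
$$\mathrm{CV}(\alpha)-\sum_k\|Z_kE\|_F^2=(1+o(1))\sum_kR_{T_k}(\alpha)+O(\Lambda\|\Sigma\|). \tag{19}$$
For $\alpha\ge\alpha_0$, Lemmas 5 and 6 show that the right side equals
$$(1+o(1))K\eta\,\tilde R(\alpha)+O\big(\Lambda(\mathcal D(M)+\operatorname{tr}\Sigma)\big).$$

For $\alpha<\alpha_0$, monotonicity of the variance shows that both (19) and $\tilde R(\alpha)$ are at least $n\operatorname{tr}\Sigma/\Lambda$. On the other hand, $B(\alpha)\le\alpha\mathcal D(M)$ and $V(\alpha)\le C(1+n/\alpha)\operatorname{tr}\Sigma$. Hence $\tilde R(\alpha)\le Cn^{1-c_0/2}\operatorname{tr}\Sigma$ near $\alpha=n^{c_0/2}$. Values below $\alpha_0$ therefore minimize neither criterion.

Between consecutive finite grid points, $\tilde R$ changes by a factor of at most $e^{2/\log n}$. Beyond $n^2$, it can decrease by at most $C\operatorname{tr}\Sigma$. This proves (1).

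Since $\kappa\le1$ and $\theta\le1$,
$$\kappa^2R(\alpha)\le R(\kappa\alpha)\le\tilde R(\alpha)\le\theta^{-1}R(\kappa\alpha).$$
Together with (1) and (6), this proves (2). ∎

### A.5 Proofs of the corollaries

*Proof of Corollary 1.* Let $\gamma=(1+\delta)/3<1$. Summing (4) over the spectrum gives
$$\mathcal D(M)\le Cpn^{1-2\gamma}\log n,\qquad
B(\alpha)\le Cpn^{-2\gamma}\sum_{\xi\ne0}\frac{\alpha^2}{(1+\alpha\lambda(\xi))^2}\le Cpn^{1-2\gamma}\alpha.$$
Taking $\alpha=n^\gamma$ shows $R^*\le Cpn^{1-\gamma}$. Also $\rho_n=o(pn^{1-\gamma})$, so the result follows from (2). ∎

*Proof of Corollary 2.* Here $\mathcal D(M)\asymp p$ and $\|LM\|_F^2\asymp p/n$. For $1\ll\alpha\ll n$,
$$B(\alpha)\sim\alpha^2\|LM\|_F^2,\qquad
V(\alpha)\sim\frac{np}{4\pi^2}\int_{\mathbb R^2}\frac{d\xi}{(1+\alpha|\xi|^2)^2}=\frac{np}{4\pi\alpha}.$$
Since $B$ increases and $V$ decreases, this gives the orders of $\alpha^*$ and $R^*$. We also use the bound $\operatorname{tr}(I+\alpha L)^{-1}\le1+Cn\log n/\alpha$.

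If $q<q_c$, Theorem 1 gives $\hat\alpha\ge c_\epsilon n$ with the stated probability. For all such $\alpha$, we have $B(\alpha)\ge c'_\epsilon np$, and
$$\mathbb E\operatorname{tr}\hat S(\alpha)=B(\alpha)/n+(1-o(1))p.$$
By (5) and (6), the loss is at least a constant times $np$, and the average diagonal entry of $\hat S(\hat\alpha)$ exceeds one by a constant. This proves part 1.

If $q>q_c$, then locally uniformly in $x>0$,
$$\frac{R(x\alpha^*)}{R^*}\to\frac{x^2+2/x}{3},\qquad
\frac{\tilde R(x\alpha^*)}{R^*}\to\frac{(\kappa x)^2+2/(\theta\kappa x)}{3}.$$
The second limit has its unique minimum at $x=\chi$. Monotonicity of $B$ and $V$ excludes $x\to0$ and $x\to\infty$, and $\rho_n=o(R^*)$. Hence (1) gives $\hat\alpha/\alpha^*\to\chi$, and (6) gives the limiting loss ratio.

For each grid value $\alpha\asymp n^{2/3}$, every entry of $\mathbb E\hat S(\alpha)-\Sigma$ is $O(n^{-2/3}\log n)$. Each centered entry is a Gaussian quadratic form plus a Gaussian linear term. Since $\|I-(I+\alpha L)^{-1}\|\le1$, the Hanson–Wright and Gaussian tail inequalities bound it by $C\sqrt{\log(np)/n}$ with probability at least $1-(np)^{-3}$. A union bound over the entries and the grid completes the proof. ∎
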